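# On the Complexity of Deep Neural Network Classifiers: Sharp Bounds in Terms of Widths and Ranks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The sum of the Betti numbers of a decision region measures how intricate a classifier can be. For arctangent networks, Bianchini and Scarselli bounded this sum by a polynomial when there is one hidden layer, and by an exponential in the squared number of neurons when there are more. We show that the exponential factor is governed by the ranks of the weight matrices. If the hidden layers have widths $h_1,\dots,h_l$, and the matrices feeding them have fixed ranks $r_1,\dots,r_l$, then the sum is $O(h_1^{r_1}\cdots h_l^{r_l})$, whatever the size of the weights. This order is attained whenever the ranks are nonincreasing. With one hidden layer and $n$ inputs, the known exponent $n+2$ drops to the optimal $n$. At rank one, we find the exact maximum for every depth. The upper bound extends to all analytic activations with a rational derivative of some order, and to hyperbolic tangent networks under an integrality condition.**

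***Index Terms*— Betti numbers, deep neural networks, fewnomials, low-rank weights, topological complexity.**

## I. Introduction

A COMPARISON between neural architectures needs two kinds of results: constructions, which show what one architecture can do, and upper bounds, which show what another cannot. For piecewise linear networks, both are available at every depth [4]–[6]. For smooth sigmoids, the upper bounds are much weaker, because the implemented functions are transcendental.

Bianchini and Scarselli [1] proposed to compare classifiers through the sum $B(S_{\mathcal N})$ of the Betti numbers of the region $S_{\mathcal N}=\{x\in\mathbb R^n \mid f_{\mathcal N}(x)\ge 0\}$ accepted by a network $\mathcal N$. The arctangent is the one smooth sigmoid for which they separate shallow from deep networks. With $h$ hidden units, they prove that $B(S_{\mathcal N})\in O((n+h)^{n+2})$ for one hidden layer, and that

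$$B(S_{\mathcal N})\le 2^{h(2h-1)}\,O\big((nl+n)^{n+2h}\big)$$

for $l$ hidden layers. Their constructions give order $h^n$ with one hidden layer, and $2^{l-1}+1$ with $l$ layers of two units.

Two gaps remain. For one hidden layer, the exponents $n$ and $n+2$ differ. For any fixed depth above one, the lower bound is polynomial and the upper bound is superexponential, so these estimates cannot separate two hidden layers from arbitrarily many.

Here we close the first gap, and we close the second for networks whose weight matrices have fixed, nonincreasing ranks. Let $h_k$ be the width of the $k$th hidden layer, let $r_k$ bound the rank of the matrix feeding it, and put $s=r_2+\dots+r_l$ and $d_k=\min(r_1,\dots,r_k)$. Table I compares the bounds.

TABLE I. BOUNDS ON THE LARGEST VALUE OF $B(S_{\mathcal N})$, FOR FIXED $n$

| **Activation** | **Networks** | **Bound in [1]** | **This paper** |
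|---|---|---|---|
| *Upper bounds* | | | |
| arctan | one hidden layer | $O(h^{n+2})$ | $O(h^n)$ |
| arctan | fixed depth and ranks | $2^{O(h^2)}$ | $O(\prod_k h_k^{r_k})$ |
| arctan | all | $2^{2h^2+O(h\log h)}$ | $2^{s^2/2+O((n+s)\log h)}$, with $s<h$ |
| tanh | fixed depth and ranks, bounded integer factors | $2^{O(h^2)}$ | $O(\prod_k h_k^{r_k})$ |
| *Lower bounds* | | | |
| sigmoid | two units per layer | $2^{l-1}+1$ | $(3^l+1)/2$ |
| sigmoid | any widths and ranks | — | $\prod_k\lfloor h_k/d_k\rfloor^{d_k}$ |

The following statements contain the main conclusions.

*Proposition 1:* Fix $l$ and $n\ge r_1\ge\dots\ge r_l\ge1$. Among arctangent networks with these rank bounds and with widths $h_k\ge r_k$, the largest value of $B(S_{\mathcal N})$ is $\Theta(h_1^{r_1}\cdots h_l^{r_l})$.

*Proposition 2:* If $r_1=\dots=r_l=1$, this largest value is exactly $\frac12\big(1+\prod_k(2h_k-1)\big)$.

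In some architectures the rank condition is automatic, and Proposition 1 then concerns all choices of real weights. This is the case for one hidden layer. It is also the case when $p$ layers of width $w$ alternate with bottlenecks of width $n$, where the bound $2^{O(w^2)}$ is replaced by the true order $\Theta(w^{np})$.

The results have limits. They give no polynomial bound when two wide layers are joined by a matrix of full rank, or for the hyperbolic tangent with arbitrary real weights.

Section II fixes the notation, and Section III states the theorems. Section IV relates them to earlier work, and Section V concludes. The proofs are in the Appendix.

## II. Notation

### A. Multilayer Perceptrons and Block Networks

A *perceptron* with $n=h_0$ inputs, $l$ hidden layers, and activation $\sigma$ computes

$$o^0=x,\qquad o^k=\sigma(W_ko^{k-1}+b_k)\in\mathbb R^{h_k},\qquad f_{\mathcal N}(x)=w\cdot o^l+c,$$

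where $\sigma$ acts on each component. We write $h=\sum_{k=1}^l h_k$. Given integers $1\le r_k\le\min(h_{k-1},h_k)$, the perceptron has *type* $(\mathbf h,\mathbf r)$ if $\operatorname{rank}W_k\le r_k$ for $1\le k\le l$.

The upper bounds hold for a larger class. A *block network* computes $z^1=U_0x$, where $U_0:\mathbb R^n\to\mathbb R^{r_1}$ is linear and surjective, and then

$$z^{k+1}=F_k(z^k)=C_kz^k+U_k\,\sigma(V_kz^k+b_k)+c_k,\qquad 1\le k\le l. \tag{1}$$

Here $z^k\in\mathbb R^{r_k}$, the matrix $V_k$ has $h_k$ rows, $r_{l+1}=1$, and the output is $z^{l+1}$.

A perceptron of type $(\mathbf h,\mathbf r)$ takes this form with $C_k=0$: factor $W_k=V_kU_{k-1}$, with $U_{k-1}$ of full row rank $r_k$. Conversely, a block network with all $C_k=0$ is a perceptron with $\operatorname{rank}W_k\le r_k$. Nonzero matrices $C_k$ allow for residual connections.

### B. Betti Numbers and Other Conventions

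We write $b_i(S)=\dim H_i(S;\mathbb Q)$, using singular homology, and $B(S)=\sum_i b_i(S)$. The supremum of $B(S_{\mathcal N})$ over the perceptrons of type $(\mathbf h,\mathbf r)$ with activation $\sigma$ is denoted by $\beta_\sigma(\mathbf h,\mathbf r)$.

A *sigmoid* is a bounded, continuous, strictly increasing function on $\mathbb R$. A solution of a square system of equations is *nondegenerate* if the Jacobian matrix is invertible there. Finally, with $0^0=1$, we set

$$\Delta_\nu(h,r)=\sum_{i=0}^{r}\nu^i\binom hi .$$

For $\nu\ge1$ and $h\ge r$, the usual binomial estimate gives $\Delta_\nu(h,r)\le(\nu eh/r)^r$.

## III. Theoretical Results

### A. Upper Bounds

We begin with the arctangent. Recall that $s=r_2+\dots+r_l$.

*Theorem 1:* Every block network with $\sigma=\arctan$ satisfies

$$2B(S_{\mathcal N})-1\;\le\;2^{s(s-1)/2}\;l^{\,r_1}\,\big(s+r_1(l+1)+1\big)^{s}\;\prod_{k=1}^{l}\Delta_2(h_k,r_k).$$

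The widths occur only in the last product. For $l=1$ we have $s=0$, and the other factors equal one.

*Corollary 1:* An arctangent network with $n$ inputs and one hidden layer of $h$ units satisfies

$$B(S_{\mathcal N})\le\frac12\Big(1+\sum_{i=0}^{n}2^i\binom hi\Big).$$

Theorem 1 applies to any arctangent perceptron, with $r_k=\min(h_{k-1},h_k)$. Using $r_k\le h_{k-1}$ up to a widest layer and $r_k\le h_k$ after it, we get $s\le h-\max_{1\le k\le l} h_k$. Thus, even at full rank, the leading term of the exponent falls from $2h^2$ to less than $h^2/2$.

The dependence on the widths is the same for a broad class of activations.

*Theorem 2:* Let $\sigma$ be real analytic on $\mathbb R$. Suppose that, for some $q\ge1$, the derivative $\sigma^{(q)}$ is a rational function with $\nu$ distinct poles in $\mathbb C$. Then every block network with activation $\sigma$ satisfies

$$B(S_{\mathcal N})\le C\prod_{k=1}^{l}\Delta_\nu(h_k,r_k),$$

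where $C$ depends only on $\sigma$, $q$, $l$, and $r_1,\dots,r_l$.

Examples include polynomials, rational functions without real poles, $\log(1+t^2)$, and the smooth rectifier $t\,(\frac12+\frac1\pi\arctan t)$.

The hyperbolic tangent lies outside this class. It can be treated when one of the two factors of each weight matrix is integral.

*Theorem 3:* Let $\mathcal N$ be a block network with $\sigma=\tanh$. Suppose that the entries of $V_1,\dots,V_l$ are integers of absolute value at most $\Lambda$, all other parameters being arbitrary reals. Then

$$2B(S_{\mathcal N})-1\le 2^{s(s-1)/2}\,(2l)^{r_1}\big(2s+r_1(2l+1)+1\big)^{s}\prod_{k=1}^l r_k!\,(\Lambda h_k+2)^{r_k}.$$

### B. Lower Bounds

One construction serves all sigmoids, widths, and ranks.

*Theorem 4:* Let $\sigma$ be a sigmoid, let $d_k=\min(r_1,\dots,r_k)$, and let $m_k=\lfloor h_k/d_k\rfloor$. Each of the following holds for some perceptron of type $(\mathbf h,\mathbf r)$.

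1. $b_0(S_{\mathcal N})\ge\prod_k m_k^{d_k}$.
2. $b_0(S_{\mathcal N})\ge\prod_k\lceil m_k/2\rceil^{d_k}$, and the network has a block form in which all entries of the $V_k$ are $0$ or $1$.
3. If $d_1=\dots=d_l=d$, then $b_0(S_{\mathcal N})\ge\big(\frac12+\frac12\prod_k(2m_k-1)\big)^d$.

For nonincreasing ranks, $d_k=r_k$ and $m_k\ge h_k/(2r_k)$. The upper and lower bounds then match, which proves Proposition 1.

*Corollary 2:* Fix $l$ and $n\ge r_1\ge\dots\ge r_l$. For the arctangent, and for every other sigmoid covered by Theorem 2,

$$\beta_\sigma(\mathbf h,\mathbf r)\in\Theta\big(h_1^{r_1}\cdots h_l^{r_l}\big).$$

The maximum over the networks of Theorem 3 has the same order, for each fixed $\Lambda\ge1$.

For one hidden layer, the comparison is also uniform in the input dimension: whenever $h\ge n$, the maximum for the arctangent lies between $(h/2n)^n$ and $(2eh/n)^n$. At rank one, there is no gap at all.

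*Theorem 5:* For every depth and all widths,

$$\beta_{\arctan}\big(\mathbf h,(1,\dots,1)\big)=\frac12\Big(1+\prod_{k=1}^l(2h_k-1)\Big).$$

Theorems 1 and 4 also separate any two depths, when the ranks are at most $n$.

*Corollary 3:* Fix $n$ and $l'>l$. For each $w\ge n$, there is an arctangent perceptron $\mathcal N$, with $l'$ hidden layers of width $w$ and ranks at most $n$, that has the following property. If an arctangent perceptron with $l$ hidden layers and ranks at most $n$ accepts a region homotopy equivalent to $S_{\mathcal N}$, then one of its layers has width $\Omega(w^{l'/l})$.

Indeed, Theorem 4 gives $b_0(S_{\mathcal N})\in\Omega(w^{nl'})$, while $l$ layers of width at most $w'$ give $O((w')^{nl})$.

## IV. Related Literature and Discussion

The closest work is [1]. Our Theorem 1 sharpens its Theorem 1 and the arctangent case of its Theorem 4. Our Theorem 5 extends its one-input bound $b_0\le h$ to all depths at rank one, and shows that the bound is attained. The observation that a whole arctangent layer has a rational gradient already appears in [1, Lemma 1], where it is used for one hidden layer.

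More recently, Gharesifard [2] obtained weight-independent Betti number bounds for activations governed by a Riccati equation. These bounds also have an exponent quadratic in the number of units. Lezeau and Lotz [3] studied one logistic hidden layer with rational input weights. For a fixed lattice constant, they proved an optimal $O(h^n)$ bound on the degree of the Gauss map of the decision boundary. Theorem 3 uses their exponential substitution and their way of clearing denominators. They pose an extension to greater depth as a conjecture. Our theorem concerns Betti numbers at bounded rank, and we do not claim that it settles their conjecture. We know of no earlier worst-case bound that is polynomial in the widths for arctangent or hyperbolic tangent networks with several wide hidden layers.

For rectifier networks, Montúfar et al. [5] obtained many linear regions by folding each coordinate, and Serra et al. [6] showed how narrow layers limit the number of regions. Ergen and Grillo [4] derived lower bounds on the individual Betti numbers, together with upper bounds that are polynomial at fixed depth. Those upper bounds count polyhedral cells and do not apply to smooth activations. Our lower bound adapts the folding idea of [1] and [5]. That a sigmoidal unit can produce about two alternations, rather than one, goes back to Sontag [9].

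The upper bounds follow Milnor's strategy of counting critical points [11], and they use Khovanskiĭ's generalization of Rolle's theorem [7]. Each use of that theorem removes one transcendental equation and roughly doubles a degree. In [1] and [2], this cost is paid at least once per neuron. Bihan and Sottile [8] exploited the fact that a linear combination of many logarithms costs only one Rolle step, and we apply their idea between layers. We treat the vectors $z^k$ in (1) as independent unknowns, so that only $s$ transcendental equations link them. Their differentials are rational functions on a product of algebraic varieties, one per layer. The widths enter only through the degree of this product, and that degree enters the count linearly. This is why the exponents are optimal.

## V. Conclusions

We have determined the order of the largest Betti sum of an arctangent network, at every fixed depth and for every fixed nonincreasing sequence of ranks. A layer of width $h_k$ that reads $r_k$ features contributes a factor $h_k^{r_k}$. This gives the optimal exponent for one hidden layer, the first polynomial bounds known to us for several wide arctangent layers, and a strict depth hierarchy among networks of rank at most $n$. Networks of growing rank are not resolved by these results.

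## Appendix

Besides Sard's theorem and the Morse inequalities [12], we use two known results.

*Theorem 6 ([13], [14]):* Let $X$ and $X'$ be irreducible complex affine varieties, and let $r=\dim X\ge 1$.

1. The restrictions to $X$ of the polynomials of degree at most $D$ form a space of dimension $\deg X\cdot D^r/r!+O(D^{r-1})$.
2. $\deg(X\times X')=\deg X\cdot\deg X'$.
3. If polynomials $P_i$ have degrees at most $D_i$, with $D_i\ge1$, then their common zero set in $X$ has at most $\deg X\cdot\prod_iD_i$ irreducible components.

*Theorem 7 ([15]):* A closed semianalytic subset of $\mathbb R^r$ is a subcomplex of a locally finite triangulation of $\mathbb R^r$. In particular, it is a retract of an open neighborhood.

### A. Proof of Theorem 1

The first lemma reduces the problem to counting critical points. It allows the decision region to be singular or unbounded.

*Lemma 1:* Let $f$ be real analytic on $\mathbb R^r$. Let $\psi\ge0$ be smooth, with $\psi(x)/(1+\|x\|+|f(x)|)\to\infty$ as $\|x\|\to\infty$. Suppose that, for all $\delta>0$ and $u\in\mathbb R^r$, the system

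$$\nabla f-\delta\nabla\psi+\delta u=0 \tag{2}$$

has at most $N$ nondegenerate solutions. Then $S=\{f\ge0\}$ satisfies $2B(S)-1\le N$.

*Proof:* We may assume that $S\ne\emptyset$. By Theorem 7, $S$ is a retract of an open set $\mathcal U\supseteq S$. Take $b\ge1$ linearly independent homology classes of $S$. They are represented by cycles in some compact set $S_0\subseteq S$. Choose $R$ with $\psi(x)+\|x\|<R$ on $S_0$. For $\|u\|<1$ and $0<t<1$, put

$$g=f+\delta\,(R+t-\psi+u\cdot x),\qquad K=\{g\ge0\}.$$

Then $S_0\subseteq K$, and $g\to-\infty$ at infinity.

The set $Q=\{\psi(x)-\|x\|\le R+1\}$ is compact. Outside $Q$ we have $g<f$, so $K\setminus Q\subseteq S$. On $Q$ we have $g\le f+\delta\max_Q(R+1+\|x\|)$, and $f$ is negative on the compact set $Q\setminus\mathcal U$. We can therefore fix $\delta$ so small that $K\subseteq\mathcal U$ for all such $u$ and $t$. The inclusion $S_0\to S$ then factors as $S_0\to K\to\mathcal U\to S$, so $b\le B(K)$.

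By Sard's theorem, we can choose $u$ so that all critical points of $g$ are nondegenerate. There are at most $N$ of them. Choose $t$ so that $0$ is a regular value of $g$. Let $N_+$ and $N_-$ count the critical points with $g>0$ and with $g<0$. The Morse inequalities for the proper function $-g$ give

$$B(K)\le N_+,\qquad B(K)-1=\sum_i\dim H_i(\mathbb R^r,K;\mathbb Q)\le N_-.$$

The equality follows from the exact sequence of the pair, since $\mathbb R^r$ is contractible and $K\neq\emptyset$. Adding the two inequalities gives $2b-1\le N$. ■

Next, let $\Psi$ be a finite list of real analytic functions on $\mathbb R^\rho$. Let $\mathcal A_D$ be the space of functions that are real polynomials of degree at most $D$ in the members of $\Psi$. We call $\Psi$ *admissible with constant* $\Delta$ if the following hold.

- **(P1)** The first partial derivatives of the members of $\Psi$ lie in $\mathcal A_2$. Consequently, differentiation maps $\mathcal A_D$ into $\mathcal A_{D+1}$.
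- **(P2)** Some $\chi\in\mathcal A_2$ tends to $+\infty$ at infinity.
- **(P3)** Every system $G_1=\dots=G_\rho=0$, with $G_i\in\mathcal A_{D_i}$ and $D_i\ge1$, has at most $\Delta\prod_iD_i$ nondegenerate solutions.

The following lemma is Khovanskiĭ's induction [7], with (P3) in place of Bézout's theorem.

*Lemma 2:* Let $\Psi$ be admissible with constant $\Delta$, let $0\le\kappa<\rho$, and let $\mu\ge1$ be an integer. Let $\phi_1,\dots,\phi_\kappa$ be smooth on $\mathbb R^\rho$, and put $Y_0=\mathbb R^\rho$ and $Y_j=\{\phi_1=\dots=\phi_j=0\}$. Suppose that:

1. the gradients of the $\phi_j$ are linearly independent at every point;
2. each first partial derivative of $\phi_j$ agrees on $Y_{j-1}$ with an element of $\mathcal A_\mu$.

Let $G_i\in\mathcal A_{D_i}$, with $D_i\ge1$, for $1\le i\le\rho-\kappa$, and put $E=\mu\kappa+\sum_i(D_i+1)$. Then the system $G=0$, $\phi=0$ has at most

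$$2^{\kappa(\kappa-1)/2}\,(E+1)^\kappa\,\Delta\prod_iD_i$$

nondegenerate solutions.

*Proof:* We use induction on $\kappa$. The case $\kappa=0$ is (P3). Let $\kappa\ge1$, and mark any finite number $M$ of nondegenerate solutions.

*Step 1: a smooth curve.* Replace $G$ by $G-c$, where $c$ is a small regular value of $G$ restricted to the manifold $Y_{\kappa-1}$. By the inverse function theorem, the marked solutions move slightly and remain distinct and nondegenerate. Now $\Gamma=Y_{\kappa-1}\cap\{G=0\}$ is a smooth curve that is closed as a subset of $\mathbb R^\rho$.

Define a vector field $\xi$ by requiring that, for every smooth function $v$,

$$dv(\xi)=\det(\nabla G_1,\dots,\nabla G_{\rho-\kappa},\nabla\phi_1,\dots,\nabla\phi_{\kappa-1},\nabla v).$$

Along $\Gamma$, this field is tangent and nowhere zero. By (P1) and hypothesis 2, the function $d\phi_\kappa(\xi)$ agrees on $Y_{\kappa-1}$ with some $J\in\mathcal A_E$.

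*Step 2: arcs between marked points.* Let $p$ be the number of noncompact components of $\Gamma$ that contain a marked point. The marked points cut out $M-p$ disjoint open arcs with both endpoints marked; on a circle, the two endpoints may coincide.

On each arc, $\phi_\kappa$ vanishes at the endpoints and, by nondegeneracy, is not identically zero. Hence $J$ takes both signs on the arc. If $\varepsilon$ is a small enough regular value of $J|_\Gamma$, the system

$$G=0,\qquad J-\varepsilon=0,\qquad\phi_1=\dots=\phi_{\kappa-1}=0 \tag{3}$$

therefore has at least $M-p$ nondegenerate solutions.

*Step 3: noncompact components.* Each of the $p$ components is a properly embedded line, so $\chi$ tends to $+\infty$ at both of its ends. If $R$ is a large enough regular value of $\chi|_\Gamma$, the system

$$G=0,\qquad\chi-R=0,\qquad\phi_1=\dots=\phi_{\kappa-1}=0 \tag{4}$$

has at least $2p$ nondegenerate solutions.

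*Step 4: induction.* For (3) and (4), the quantity $E+1$ becomes $2E+2-\mu$ and $E+4-\mu$, respectively. Both are at most $2(E+1)$. Put

$$A=2^{(\kappa-1)(\kappa-2)/2}\,(2E+2)^{\kappa-1}\,\Delta\prod_iD_i .$$

The new equations have degrees $E$ and $2$, so the induction hypothesis gives $M-p\le EA$ and $2p\le2A$. Thus $M\le(E+1)A$, which is the stated bound. ■

We now construct an admissible list for a block network. Regard $z=(z^1,\dots,z^l)$ as a free variable in $\mathbb R^{r_1+s}$, and let $a_{kj}(z^k)$ be the $j$th component of $V_kz^k+b_k$. The proof below uses the standard partial fraction reduction for hyperplane arrangements (compare [10]).

*Lemma 3:* Let $Z\subset\mathbb C\setminus\mathbb R$ be a set of $\nu$ points, closed under conjugation. Let $\Psi$ consist of the coordinates of $z$ and of the real and imaginary parts of all the functions $1/(a_{kj}-\zeta)$, $\zeta\in Z$. Then $\Psi$ is admissible with constant $\prod_k\Delta_\nu(h_k,r_k)$. This remains true if further free coordinates are added to the space and to $\Psi$.

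*Proof:* A partial derivative of $(a_{kj}-\zeta)^{-1}$ is a real multiple of its square, which gives (P1). The sum of the squared coordinates gives (P2).

For (P3), let $X_k$ be the complex graph of the map $z^k\mapsto\big(1/(a_{kj}-\zeta)\big)_{j,\zeta}$. It is a smooth irreducible affine variety of dimension $r_k$. Let $X$ be the product of the $X_k$ and of an affine space for any additional coordinates.

Since $Z$ is closed under conjugation, each element of $\mathcal A_D$ is given by a polynomial of degree at most $D$ on $X$. A nondegenerate real solution is an isolated point of the corresponding zero set in $X$. By Theorem 6, it therefore suffices to prove that $\deg X_k\le\Delta_\nu(h_k,r_k)$.

Drop the index $k$, and list the affine functions $a_j-\zeta$ as $\lambda_1,\dots,\lambda_{\nu h}$. None is identically zero, since $\zeta\notin\mathbb R$. Call an index set $I$ *independent* if the linear parts of the $\lambda_i$, $i\in I$, are linearly independent. Such a set has at most $r$ elements and uses each neuron at most once. There are thus at most $\Delta_\nu(h,r)$ independent sets.

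The polynomials of degree at most $D$ on the graph are spanned by the fractions

$$z^\alpha\prod_i\lambda_i^{-e_i},\qquad e_i\ge0,\quad|\alpha|+\sum_ie_i\le D. \tag{5}$$

Suppose that the support $I=\{i\mid e_i>0\}$ of such a fraction is not independent. Then $\sum_{i\in I}c_i\lambda_i=c$ for some constant $c$ and some $c_i$ that are not all zero. There are two cases.

- If $c\neq0$, multiply (5) by $1=\sum_ic_i\lambda_i/c$.
- If $c=0$, let $j$ be the largest index with $c_j\ne0$, and multiply (5) by $1=-\sum_{i<j}c_i\lambda_i/(c_j\lambda_j)$.

In both cases, we obtain a combination of fractions (5) whose vectors $(e_i)$ are lexicographically smaller. The process terminates, so the fractions with independent support span the space.

For each independent $I$, complete $(\lambda_i)_{i\in I}$ to a system of affine coordinates $(\lambda_I,w_I)$ on $\mathbb C^r$, and expand $z^\alpha$ in these coordinates. Each resulting term is either a combination of fractions (5) with smaller support, or a multiple of

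$$w_I^{\gamma}\prod_{i\in I}\lambda_i^{-e_i},\qquad e_i\ge1,\quad|\gamma|+\sum_ie_i\le D.$$

By induction on $|I|$, functions of this last form span the space. There are at most $\binom{D+r}{r}$ of them for each $I$. The dimension is therefore at most $\Delta_\nu(h,r)\binom{D+r}{r}$, and part 1 of Theorem 6 bounds the degree as required. ■

*Proof of Theorem 1:* Put $f=F_l\circ\dots\circ F_1$, a function on $\mathbb R^{r_1}$. Since $U_0$ is surjective, $S_{\mathcal N}$ is homeomorphic to $\{f\ge0\}\times\mathbb R^{n-r_1}$. The function $f$ grows at most linearly, so we may use Lemma 1 with $\psi=\|z^1\|^2$.

Let $F_k'$ denote the Jacobian matrix of $F_k$. In $\mathbb R^{r_1+s}$, consider the system

$$G(z)=\big(F_l'(z^l)\cdots F_1'(z^1)\big)^{\mathsf T}-\delta\nabla\psi(z^1)+\delta u=0, \tag{6}$$

$$z^{k+1}-F_k(z^k)=0,\qquad1\le k<l. \tag{7}$$

Let $\phi_1,\dots,\phi_s$ be the components of the left sides of (7). Their Jacobian matrix with respect to $(z^2,\dots,z^l)$ is triangular with unit diagonal, so their gradients are independent. Their common zero set is a graph over $z^1$. On this graph, by the chain rule, (6) is exactly (2). Hence the nondegenerate solutions of (2) correspond bijectively to those of (6)–(7).

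Apply Lemma 3 with $Z=\{\mathrm i,-\mathrm i\}$. Since $\arctan'(t)=\operatorname{Im}\,(t-\mathrm i)^{-1}$, the entries of each $F_k'$ lie in $\mathcal A_1$. Thus the partial derivatives of the $\phi_j$ lie in $\mathcal A_1$, and the $r_1$ components of $G$ lie in $\mathcal A_l$.

Lemma 2 now applies with $\kappa=s$, $\mu=1$, $D_i=l$, and $E=s+r_1(l+1)$. It bounds the number $N$ in Lemma 1 by the right side of the theorem. ■

### B. Proof of Theorem 2

Let $Z$ be the set of poles of $\sigma^{(q)}$. It is closed under conjugation and contains no real point. By partial fractions, there is an integer $\mu\ge1$, depending only on $\sigma$ and $q$, such that every $\sigma^{(q)}(a_{kj})$ lies in $\mathcal A_\mu$, for the list of Lemma 3. Hence so does every partial derivative of order $q$ of every component $F_{k,i}$ of $F_k$.

Introduce a new coordinate $y_{k,i,\alpha}$ for each multi-index $\alpha$ with $1\le|\alpha|<q$, together with the equation

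$$y_{k,i,\alpha}-\partial^\alpha F_{k,i}(z^k)=0. \tag{8}$$

Let $\phi_1,\dots,\phi_\kappa$ be the left sides of (8), in order of decreasing $|\alpha|$, followed by those of (7). The number $\kappa$ depends only on $q$, $l$, and the $r_k$. As before, the gradients are independent, and the common zero set is a graph over $z^1$.

A first partial derivative of $\phi_j$ is either constant or of the form $-\partial^{\alpha'}F_{k,i}$, where the order $|\alpha'|$ is one more than the order occurring in $\phi_j$. If $|\alpha'|=q$, it lies in $\mathcal A_\mu$. Otherwise it equals $-y_{k,i,\alpha'}$ on $Y_{j-1}$, because that equation comes earlier in the list. The hypotheses of Lemma 2 therefore hold.

Since $\sigma^{(q)}$ is rational, $|\sigma(t)|\in O(1+|t|^\gamma)$ for some $\gamma\ge1$. Thus $f$ grows with exponent at most $\gamma^l$, and Lemma 1 applies with $\psi=\|z^1\|^{2p}$, for an integer $p>\gamma^l/2$.

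Use equation (6). If $q\ge2$, replace the entries of the $F_k'$ in it by the corresponding coordinates $y_{k,i,\alpha}$, which does not change $G$ on the graph. The components of $G$ then lie in $\mathcal A_D$, with $D=\max(l\mu,2p)$.

None of $\kappa$, $\mu$, and $D$ depends on the widths or on the weights. Lemmas 1–3 now give the result. ■

### C. Proof of Theorem 3

Let $\Psi$ consist of the functions $\exp(\pm2z_i^k)$ and $\tanh(a_{kj})$. Property (P1) follows from $\tanh'=1-\tanh^2$, and (P2) holds with $\chi=\sum_{k,i}\cosh(2z_i^k)$.

For (P3), fix a layer, drop its index, and put $y_i=\exp(2z_i)$. If $v_j\in\mathbb Z^r$ is the $j$th row of $V$ and $b_j$ is the corresponding bias, then

$$\tanh(a_j)=1-\frac{2}{1+e^{2b_j}y^{v_j}}.$$

The members of $\Psi$ belonging to this layer are thus rational functions of $y$, and they include the $y_i$. The closure of their complex image is an irreducible variety of dimension $r$. Near the points coming from real $z$, it has $y$ as a system of local coordinates.

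Let $P=\prod_j(1+e^{2b_j}y^{v_j})$. Multiplying any of these functions, or the constant $1$, by $P$ gives a Laurent polynomial whose exponents lie in the box

$$\prod_{i=1}^r\Big[-1+\sum_j\min(v_{ji},0),\ \ 1+\sum_j\max(v_{ji},0)\Big].$$

The sides of this box have length at most $\Lambda h+2$. Multiplication by $P^D$ therefore embeds the polynomials of degree at most $D$ on the variety into a space of dimension at most $(D(\Lambda h+2)+1)^r$. By Theorem 6, the variety has degree at most $r!\,(\Lambda h+2)^r$. Taking the product over the layers, as in Lemma 3, proves (P3) with $\Delta=\prod_kr_k!\,(\Lambda h_k+2)^{r_k}$.

Now repeat the proof of Theorem 1 with $\psi=\sum_i\cosh(2z_i^1)$. The entries of the $F_k'$ lie in $\mathcal A_2$, and the components of $G$ lie in $\mathcal A_{2l}$. Lemma 2 applies with $\kappa=s$, $\mu=2$, $D_i=2l$, and $E=2s+r_1(2l+1)$, and gives the stated bound. ■

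### D. Proof of Theorem 4

An invertible affine change of the values of $\sigma$ can be absorbed into $U_k$ and $c_k$. We may therefore assume that $\sigma$ has limits $0$ and $1$.

*Lemma 4:* Let $m\ge1$ and $0<\eta<1/2$. There are a one-input, one-hidden-layer network $T$ with $m$ units, and points $t_0<\dots<t_{2m-1}$, such that

$$T\le1+\eta\ \text{ on }\mathbb R,\qquad T(t_i)<\eta\ \ (i\text{ even}),\qquad T(t_i)>1-\eta\ \ (i\text{ odd}).$$

The same can be achieved with $2m-1$ units whose input weights all equal $1$.

*Proof:* For $1\le j<m$, define $\tau_j$ by $m\sigma(\tau_j)=j$, and put

$$T(t)=m\sigma(t)-\sum_{j=1}^{m-1}\sigma\big(K(t-\tau_j)\big).$$

Choose disjoint intervals $[t_{2j-1},t_{2j}]$, with $\tau_j$ in their interiors, on which $|m\sigma-j|<\eta/2$. Choose $t_0$ and $t_{2m-1}$ to the left and to the right of these, with $m\sigma(t_0)<\eta/2$ and $m\sigma(t_{2m-1})>m-\eta/2$.

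As $K\to\infty$, the function $T$ tends to the fractional part of $m\sigma$, uniformly outside the interiors of the intervals. On the $j$th interval,

$$T(t)\le j+\eta/2-\sum_{i<j}\sigma\big(K(t-\tau_i)\big),$$

and the right side tends uniformly to $1+\eta/2$. All the requirements therefore hold for large $K$.

For the second claim, take $T(t)=\sum_{j=1}^{2m-1}(-1)^{j-1}\sigma(t-jK)$ and $t_i=(i+\frac12)K$. The terms alternate in sign and decrease in absolute value, so $T\le1$. As $K\to\infty$, the value $T(t_i)$ tends to $0$ for even $i$ and to $1$ for odd $i$. ■

Let $0<\eta<1/2$. We say that a continuous function $g$ on a Euclidean space has *$N$ peaks with tolerance $\eta$* if:

- $g\le1+\eta$ everywhere, and $g<\eta$ somewhere;
- there are $N$ points with $g>1-\eta$ that lie in different path components of $\{g\ge\eta\}$.

In that case $b_0(\{g\ge1/2\})\ge N$. The function $T$ of Lemma 4 has $m$ peaks with tolerance $\eta$.

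*Lemma 5:*

1. Let $g$ have $N$ peaks with tolerance $\theta$, and let $T$ be as in Lemma 4. Let $A$ be the affine map with $A(\theta)=t_0$ and $A(1-\theta)=t_{2m-1}$. Then $T\circ A\circ g$ has $mN$ peaks with tolerance $\eta$.
2. Let $g_1,\dots,g_q$ depend on disjoint sets of variables, and let $g_i$ have $N_i$ peaks with tolerance $\eta<1/(2q)$. Then $\sum_ig_i-(q-1)$ has $\prod_iN_i$ peaks with tolerance $q\eta$.

*Proof:* For part 1, follow a segment from a peak of $g$ toward a point with $g<\theta$, until $g$ first equals $\theta$. This shows that $g$ takes every value in $[\theta,1-\theta]$ on the path component of that peak. In each of these $N$ components, choose $m$ points at which $A\circ g$ equals $t_1,t_3,\dots,t_{2m-1}$. The new function exceeds $1-\eta$ at all the chosen points.

A path between chosen points of different components meets the level $A\circ g=t_0$. A path between distinct chosen points of one component meets a level $A\circ g=t_i$ with $i$ even. In either case, the new function falls below $\eta$ along the path. It is also at most $1+\eta$ everywhere, and below $\eta$ where $g=\theta$.

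For part 2, the new function is at most $1+q\eta$, and it exceeds $1-q\eta$ at each tuple of peaks. Wherever some $g_i<\eta$, it is less than $\eta+(q-1)\eta=q\eta$. Every path between distinct tuples of peaks contains such a point. ■

*Proof of Theorem 4:* Set $\eta=1/(4d_1)$ and $d_{l+1}=1$. The first layer applies Lemma 4, with $m=m_1$, to each of $x_1,\dots,x_{d_1}$. This gives $d_1$ functions with $m_1$ peaks each.

Suppose that layer $k$ has produced $d_k$ functions with tolerance $\eta$, which are affine in the outputs of that layer and depend on disjoint sets of inputs. Merge $d_k-d_{k+1}+1$ of them by part 2 of Lemma 5. This leaves $d_{k+1}$ functions with tolerance at most $1/4$, and preserves the product of the peak counts.

If $k<l$, let layer $k+1$ apply part 1 of Lemma 5, with $m=m_{k+1}$, to each of these functions. This uses at most $h_{k+1}$ units and a weight matrix of rank at most $d_{k+1}$. It multiplies the product of the peak counts by $m_{k+1}^{d_{k+1}}$ and restores the tolerance $\eta$. Unused units and inputs receive zero weights.

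After the last merge, a single function $g$ remains, with $\prod_km_k^{d_k}$ peaks. Taking $f_{\mathcal N}=g-1/2$ proves part 1.

For part 2, use the second construction of Lemma 4 with $m=\lceil m_k/2\rceil$, which needs at most $m_k$ units. Absorb the maps $A$ into $U_k$ and $c_k$. Every row of every $V_k$ is then a coordinate vector or zero.

For part 3, no functions are merged before the output, so each one depends on a single variable. Suppose that such a function $g$ alternates $P$ times between values below $\eta$ and values above $1-\eta$, starting below. During each alternation, $A\circ g$ passes through $t_0,\dots,t_{2m-1}$, in this order or in reverse. Hence $T\circ A\circ g$ alternates at least $(2m-1)P$ times, again starting below.

After $l$ layers, we have the odd number $P=\prod_k(2m_k-1)$ of alternations, and hence $(P+1)/2$ peaks. Merging the $d$ functions completes the proof. ■

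### E. Proof of Theorem 5

The lower bound is part 3 of Theorem 4. For the upper bound, use the block form with $C_k=0$, in which every $F_k$ maps $\mathbb R$ to $\mathbb R$. If some $F_k$ is constant, then $B(S_{\mathcal N})\le1$.

Otherwise, each $F_k'$ is a nonzero rational function whose numerator has degree at most $2h_k-2$. By Rolle's theorem, $F_k$ takes each value at most $2h_k-1$ times. Hence $f=F_l\circ\dots\circ F_1$ takes each value at most $P=\prod_k(2h_k-1)$ times.

The components of $\{f\ge0\}$ are intervals or points, so only $b_0$ contributes to $B$. Choose a point in each of $b$ components. Between consecutive chosen points, $f$ is negative somewhere. For small $\varepsilon>0$, the equation $f=-\varepsilon$ thus has at least $2(b-1)$ solutions. Therefore $2(b-1)\le P$, and since $P$ is odd, $b\le(P+1)/2$. ■

### F. Further Comments on the Scope of the Results

The factor $2^{s(s-1)/2}$ comes from the doubling of degrees in Lemma 2, and we do not claim that it is necessary. It is constant at fixed depth and ranks, but it dominates when the ranks are comparable with the widths. For fixed $n$, Theorem 1 still shows that arctangent perceptrons with $2^{\Omega(h)}$ components must have $s\in\Omega(\sqrt h)$.

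When the ranks increase somewhere along the network, the upper bound has exponents $r_k$ and the construction has exponents $d_k$. The growth is then polynomial in the widths, but we have not determined its order.

Finally, the integrality condition in Theorem 3 ensures that each layer defines a variety of dimension $r_k$. With arbitrary real weights, the outputs of the units can be algebraically independent, and our proof of (P3) no longer applies. The connection between that case and the fewnomial problem is explained in [1, Appendix I].
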